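# Heavy Tails in the Gradient of the Fréchet Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks on Riemannian manifolds aggregate and normalize with the Fréchet mean, and they are trained by differentiating through it. In hyperbolic space the resulting Jacobian has norm at most one. Under positive curvature it can be unbounded, and we ask how it is distributed when the batch is random. We prove that on every closed manifold its norm exceeds $L$ with probability $O(L^{-2})$, and that this exponent is optimal for every batch size. Then, for $t$ points on the sphere $\mathbb S^n$, we find a phase transition. The tail index is $n-t+2$ for $t\le n$. For $t>n$ it lies in $(2,5/2]$, and it equals $5/2$ for all but possibly finitely many pairs $(n,t)$. Consequently, backpropagation on the sphere has infinite variance exactly when $t=n$. We also show that it is unbiased exactly when $t\le n$.

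## 1. Introduction

The Fréchet mean replaces the arithmetic mean in networks whose features lie on a manifold. Lou et al. (2020) made it a trainable layer by computing its Jacobian $J$ on an arbitrary Riemannian manifold. Their applications are hyperbolic, but they also remark that on spheres the formula applies outside a set of measure zero.

Stochastic training needs more than differentiability almost everywhere. The usual guarantees assume that the gradient computed from a random batch is unbiased and has finite variance. Both properties depend on what happens near the exceptional set. The formula for $J$ inverts a Hessian that can be nearly singular, and it does not register jumps of the mean.

In this paper, we study the distribution of $J$ through its *tail index* $\sup\{p:\mathbb E\|J\|^p<\infty\}$. Our contributions are the following.

- We prove that the tail index is at least $2$ on every closed Riemannian manifold. The tail bound is polynomial in the dimension and batch size, and it is independent of the weights and the injectivity radius.
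- We determine the tail up to constant factors for $t$ points on $\mathbb S^n$, except when $n+2\le t\le244$. For these finitely many pairs we prove only that the index lies in $(2,5/2]$.
- For every $n,t\ge2$ and all positive weights, we decide whether backpropagation on $\mathbb S^n$ is unbiased and whether it has finite variance (Table 1).
- We show that finite variance for $t>n$ relies on computing the global minimizer.

**Table 1.** Backpropagation through the mean of $t$ random points on $\mathbb S^n$.

| Batch size | Tail index | Variance | Unbiased |
|---|---|---|---|
| $t<n$ | $n-t+2$ | finite | yes |
| $t=n$ | $2$ | **infinite** | yes |
| $t=n+1$, or $t\ge\max(n+2,245)$ | $5/2$ | finite | no |
| $n+2\le t\le244$ | in $(2,5/2]$ | finite | no |

## 2. Related Work

**Regularity of the Fréchet Mean.** The mean is unique and smooth for data in a small ball (Karcher, 1977; Afsari, 2011). On Hadamard manifolds, the contraction inequality of Sturm (2003) gives $\|J\|\le1$. For general complete manifolds, Arnaudon & Miclo (2014) prove almost sure uniqueness, using the parametrization by balanced tangent vectors that we also use. Groisser et al. (2023) prove further genericity properties. These general results are qualitative. Pennec (2019) and Eltzner & Huckemann (2019) show how curvature and degenerate Hessians affect the fluctuations of the mean itself. We know of no earlier tail estimate for its Jacobian on a general closed manifold.

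**Condition Numbers.** The norm $\|J\|$ is the condition number of a nearest-point problem. Breiding & Vannieuwenhoven (2021) compute such condition numbers pointwise for submanifolds of Euclidean space. Tail bounds for random inputs are classical in linear algebra, where square matrices are the worst conditioned (Edelman, 1988; Bürgisser & Cucker, 2013). Our peak at $t=n$ is analogous. Our general bound uses volume comparison along normal geodesics, in the manner of Heintze & Karcher (1978).

**Soft Modes of Random Potentials.** The mechanism behind the exponents $2$ and $5/2$ is known in the physics of glasses. Gurarie & Chalker (2003), following Il'in and Karpov, derive the corresponding laws for local and global minima of a random function of one variable. They truncate its Taylor series and assume that the coefficients have a regular joint density. The Fréchet objective does not always behave this way, as the case $t\le n$ shows. Proving a suitable density bound is our main technical step.

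## 3. Background

In this section, we fix notation and recall some standard geometry.

**Fréchet mean:** Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $n$. Fix $t\ge2$ and positive weights $w_1,\dots,w_t$ with sum $1$. For $x\in\mathcal M^t$, put
$$F_x(y)=\tfrac12\sum_i w_i\,d(x_i,y)^2,\qquad \mu(x)=\arg\min_yF_x(y),\qquad V(x)=\min_yF_x(y).$$

**Jacobian:** Give $\mathcal M^t$ the metric $\|z\|^2=\sum_iw_i|z_i|^2$. We write $J=D\mu$ and use the operator norm. The Euclidean mean has $\|J\|=1$ in this normalization.

**Projection onto the diagonal:** The function $2V$ is the squared distance to the diagonal of $\mathcal M^t$, and $\mu$ is the nearest-point projection. Let $\Omega$ be the complement of the cut locus of the diagonal. It is open and has full measure, and $\mu$ and $V$ are smooth on it (see Mantegazza & Mennucci, 2003). Each $x\in\Omega$ is the endpoint of a unique shortest geodesic $\gamma_x:[0,1]\to\Omega$ from the diagonal. Along it, $\mu$ is constant and $\nabla V(\gamma_x(\tau))=\tau\gamma_x'(\tau)$.

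**Random batches:** The batch $x$ has a smooth positive density $\rho$ on $\mathcal M^t$. Its points need not be independent.

## 4. A Tail Bound for General Riemannian Manifolds

Our first result limits how heavy the tail can be.

**Theorem 4.1.** *Suppose that $\mathcal M$ has diameter at most $D$ and sectional curvatures in $[-\kappa,\kappa]$. Suppose that $\log\rho$ is $\Lambda$-Lipschitz in each $x_i$, in the metric of $\mathcal M$. Then for all $L>0$,*
$$\mathbb P(\|J\|>L)\le C\,\frac{t^2(n+\Lambda D)^2}{L^2},$$
*where $C$ depends only on $\kappa D^2$. In particular, $\mathbb E\|J\|^p<\infty$ for all $p<2$.*

*Proof.* See Appendix A. We contract the badly conditioned batches toward their means. This produces about $L$ disjoint sets, the $j$-th of which is more probable than the bad set by a factor of order at least $j$. ∎

Theorem 5.3 with $\mathcal M=\mathbb S^t$ shows that the exponent $2$ is optimal for every $t$.

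## 5. Spherical Fréchet Mean

Now let $\mathcal M=\mathbb S^n\subset\mathbb R^{n+1}$ with $n\ge2$. Sharp exponents require two things:

1. Counting the critical points whose Hessian is nearly singular.
2. Deciding which of them are global minimizers.

From here on, except in Appendix A, the constants in $\lesssim$ and $\asymp$ may depend on $n,t,w,\rho$. Tail estimates refer to large $L$, or to small $s\asymp1/L$.

### 5.1. Counting Critical Points

A local minimizer is never antipodal to a data point, since at such a point the derivatives of $F_x$ in two opposite directions have negative sum. We therefore describe a critical point $\mu$ by $v_i=\log_\mu x_i$ and $r_i=|v_i|<\pi$. After choosing an orthonormal frame at $\mu$, criticality says that $v$ lies in
$$E=\Big\{v\in(\mathbb R^n)^t:\ \sum_iw_iv_i=0\Big\}.$$
Define
$$h(r)=\frac{1-r\cot r}{r^2},\qquad k(r)=\frac{1-3h(r)\,r\cot r}{r^2},\qquad a=\sum_iw_ir_i\cot r_i.$$
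Both $h$ and $k$ are analytic in $r^2$ for $0\le r<\pi$. The expansion $h(r)=\sum_{j\ge1}2/(j^2\pi^2-r^2)$ shows that $h$ is increasing and $h\ge1/3$.

For a unit vector $\xi$, write $p_i=\langle v_i,\xi\rangle$. The Hessian of $F_x$ at $\mu$, and its third derivative along the geodesic with direction $\xi$, are
$$H=aI+\sum_iw_ih(r_i)v_iv_i^\top,\qquad c(v,\xi)=\sum_iw_ik(r_i)\,p_i(r_i^2-p_i^2).\tag{1}$$
Let $\lambda$ be the least eigenvalue of $H$. Note that $aI\preceq H\preceq I$.

**Lemma 5.1.**

*(i) There is $r_*<\pi$ such that $H\succeq0$ implies $r_i\le r_*$ for all $i$. If $\lambda>0$, the Jacobian of the local minimizer satisfies $\|J\|\asymp1/\lambda$.*

*(ii) Let $\mathcal S\subset\{v\in E:H\succeq0\}$ be Borel and $O(n)$-invariant. The expected number of critical points with $v\in\mathcal S$ is $\asymp\int_{\mathcal S}\det H\,dv$.*

*(iii) Let $\phi$ be $a$ or $\lambda$. Along each ray from the origin of $E$, $\phi$ decreases from $1$ to $-\infty$ as $\max_ir_i$ goes from $0$ to $\pi$. While $0\le\phi\le1/2$, we have $\|v\|\asymp1$ and $\phi$ decreases at a rate $\asymp1$.*

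*Proof.* See Appendix B, which also derives (1). ∎

### 5.2. Small Batches

Lou et al. (2020) base their hyperbolic solver on the concavity of $\operatorname{arccosh}^2$. On the sphere, the convexity of $\arccos^2$ gives a certificate of global optimality.

**Lemma 5.2.** *For a critical point $\mu$ and every $y\in\mathbb S^n$,*
$$F_x(y)-F_x(\mu)\ge\frac a2|y-\mu|^2+\frac16\sum_iw_i\langle x_i,y-\mu\rangle^2.\tag{2}$$
*Thus $a>0$ implies that $\mu$ is the unique mean. If the $x_i$ are linearly independent, the mean has $a>0$.*

*Proof.* Let $f=\frac12\arccos^2$. Then $f'(\cos r)=-r/\sin r$ and $f''(\cos r)=h(r)r^2/\sin^2r\ge1/3$. The function $G(y)=\sum_iw_if(\langle x_i,y\rangle)$ extends $F_x$ to the unit ball, and
$$\nabla G(\mu)=-\sum_iw_i\big((r_i\cot r_i)\mu+v_i\big)=-a\mu.$$
Since $-\langle\mu,y-\mu\rangle=\frac12|y-\mu|^2$, strong convexity of $f$ gives (2).

If the $x_i$ are independent, $\nabla G$ never vanishes. The minimum of $G$ over the ball is then attained on the sphere, at a mean. There $a\ge0$ by minimality and $a\ne0$ because $\nabla G\neq0$. ∎

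**Theorem 5.3.** *If $t\le n$, then $\mathbb P(\|J\|>L)\asymp L^{-(n-t+2)}$. If $t=n+1$, then $\mathbb P(\|J\|>L)\lesssim L^{-5/2}$.*

*Proof.* The $x_i$ are almost surely linearly independent, so Lemmas 5.1 and 5.2 give
$$\mathbb P(\lambda\le s)\asymp\int_{\{a>0,\ \lambda\le s\}}\det H\,dv.$$

Let $t\le n$. The $v_i$ span at most $t-1$ dimensions, so by (1), $\lambda=a$ with multiplicity at least $n-t+1$. Hence $\det H\le a^{n-t+1}$. On a narrow cone around a tuple that spans $t-1$ dimensions, the other eigenvalues are $\asymp1$, so $\det H\asymp a^{n-t+1}$. Integrating along rays gives $\mathbb P(\lambda\le s)\asymp s^{n-t+2}$.

Let $t=n+1$. If $a>0$ and $\lambda\le s$, then (1) gives $|p_i|\lesssim\sqrt s$ for all $i$, where $\xi$ is a least eigenvector. The square matrix $(v_1,\dots,v_n)$ parametrizes $E$, and its least singular value is $O(\sqrt s)$. So one of its columns lies within $O(\sqrt s)$ of the span of the others. This confines $v$ to a fraction $O(\sqrt s)$ of the rays. Each ray contributes a segment of length $O(s)$ on which $\det H\le s$. ∎

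### 5.3. Large Batches

For $t\ge n+2$, a mean can have $a<0$, so the certificate no longer identifies all global minimizers.

**Theorem 5.4.** *Let $t>n$.*

*(a) $\mathbb P(\|J\|>L)\gtrsim L^{-5/2}$, and $\mu$ is not in the Sobolev space $W^{1,1}$.*

*(b) $\mathbb P(\|J\|>L)\lesssim L^{-2-\varepsilon}$ for some $\varepsilon=\varepsilon(n,t,w)>0$.*

*(c) If $t=n+1$ or $t\ge245$, then $\mathbb P(\|J\|>L)\asymp L^{-5/2}$.*

*Proof.* Part (a) is proved in Appendix C. Together with Theorem 5.3, it settles $t=n+1$, so assume $t\ge n+2$.

At a global minimizer, let $\xi$ be a unit least eigenvector of $H$. Since $r_i\le r_*$, Taylor's theorem gives
$$\lambda\sigma^2/2+c(v,\xi)\sigma^3/6+C\sigma^4\ge0\qquad(|\sigma|\le\sigma_1),$$
with uniform constants $C,\sigma_1>0$. Taking $\sigma=\pm\sigma_1\sqrt s$ shows that $\lambda\le s$ forces $c(v,\xi)^2\le C_0s$. Define
$$\mathcal S_s=\{v\in E:\ 0\le\lambda\le s,\ \ c(v,\xi)^2\le C_0s\text{ for some unit least eigenvector }\xi\}.$$
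By Lemma 5.1,
$$\mathbb P(\lambda\le s)\lesssim \mathcal I(s):=\int_{\mathcal S_s}\det H\,dv.\tag{3}$$
Appendix D proves $\mathcal I(s)\lesssim s^{2+\varepsilon}$. Appendix E proves $\mathcal I(s)\lesssim s^{5/2}$ when $t\ge245$. ∎

## 6. Case Studies

We draw two consequences for training.

### 6.1. Bias and Variance of Backpropagation

Suppose that a network parameter $\theta$ moves the batch along the flow $\Phi_\theta$ of a smooth vector field $Z$ on $(\mathbb S^n)^t$. For a smooth loss $\mathcal L$, backpropagation estimates $\frac d{d\theta}\big|_{0}\mathbb E\,\mathcal L(\mu(\Phi_\theta x))$ by $d\mathcal L(JZ)$. We say that it is unbiased, or has finite variance, if this holds for all $\mathcal L$ and $Z$.

**Corollary 6.1.** *For all $n,t\ge2$ and all positive weights, backpropagation has finite variance if and only if $t\ne n$. It is unbiased if and only if $t\le n$.*

*Proof.* Finitely many losses and vector fields span the cotangent and tangent spaces everywhere. So finite variance is equivalent to $\mathbb E\|J\|^2<\infty$, and Theorems 5.3 and 5.4(b) give the first claim.

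The true derivative is $-\int\mathcal L(\mu)\operatorname{div}(\rho Z)$. Unbiasedness therefore says that $J$, which is integrable by Theorem 4.1, is the distributional derivative of $\mu$. Equivalently, $\mu\in W^{1,1}$. This fails for $t>n$ by Theorem 5.4(a).

For $t\le n$, Lemma 5.2 and the implicit function theorem show that $\mu$ is smooth off the set of linearly dependent tuples. This closed set has codimension $n-t+2\ge2$, so almost every coordinate line misses it. Thus $\mu$ is absolutely continuous on almost every such line and has integrable derivative, so $\mu\in W^{1,1}$. ∎

### 6.2. Local Solvers

An iterative solver may return a local minimizer, and the layer then differentiates that point.

**Proposition 6.2.** *If $t\ge n$, the expected number of nondegenerate local minimizers with $\|J\|>L$ is $\asymp L^{-2}$. Hence a solver that returns each of them with probability bounded below has $\mathbb E\|J\|^2=\infty$.*

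*Proof.* By Lemma 5.1, we must estimate $\int_{\{0<\lambda\le s\}}\det H$. Each ray contributes $O(s^2)$. Choose a ray whose vectors span exactly a hyperplane. Where $\lambda=0$ on this ray, $H$ has a one-dimensional kernel. So $\det H\asymp\lambda$ nearby, and all nearby rays contribute $\asymp s^2$. ∎

## 7. Conclusion and Future Work

The gradient of the Fréchet mean obeys an inverse-square tail bound on every closed manifold. On spheres, this bound is attained exactly when the batch size equals the dimension. Larger batches have finite variance, but they are biased and their third moment is infinite.

We expect the index $5/2$ to hold also for $n+2\le t\le244$, at least for generic weights. We have not tracked the constants on spheres. In high dimension they may be very small, so the tails may begin only at very small probabilities. The best dependence on $t$ in Theorem 4.1 also remains open.

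## References

Afsari, B. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. AMS*, 139, 2011.

Arnaudon, M. and Miclo, L. Means in complete manifolds: uniqueness and approximation. *ESAIM Probab. Stat.*, 18, 2014.

Breiding, P. and Vannieuwenhoven, N. The condition number of Riemannian approximation problems. *SIAM J. Optim.*, 31, 2021.

Bürgisser, P. and Cucker, F. *Condition*. Springer, 2013.

Comte, G., Lion, J.-M., and Rolin, J.-P. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.*, 44, 2000.

Edelman, A. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 9, 1988.

Eltzner, B. and Huckemann, S. A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.*, 47, 2019.

Forrester, P. and Warnaar, S. O. The importance of the Selberg integral. *Bull. AMS*, 45, 2008.

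Groisser, D., Jung, S., and Schwartzman, A. A genericity property of Fréchet sample means on Riemannian manifolds. arXiv:2309.13823, 2023.

Gurarie, V. and Chalker, J. T. Bosonic excitations in random media. *Phys. Rev. B*, 68, 2003.

Heintze, E. and Karcher, H. A general comparison theorem with applications to volume estimates for submanifolds. *Ann. Sci. ENS*, 11, 1978.

Karcher, H. Riemannian center of mass and mollifier smoothing. *Comm. Pure Appl. Math.*, 30, 1977.

Lou, A., Katsman, I., Jiang, Q., Belongie, S., Lim, S.-N., and De Sa, C. Differentiating through the Fréchet mean. *ICML*, 2020.

Mantegazza, C. and Mennucci, A. Hamilton–Jacobi equations and distance functions on Riemannian manifolds. *Appl. Math. Optim.*, 47, 2003.

Pennec, X. Curvature effects on the empirical mean in Riemannian and affine manifolds. arXiv:1906.07418, 2019.

Stein, E. M. *Harmonic Analysis*. Princeton, 1993.

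Sturm, K.-T. Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.*, 338, 2003.

Warner, F. W. The conjugate locus of a Riemannian manifold. *Amer. J. Math.*, 87, 1965.

## A. Proof of the General Tail Bound

Put $K=\kappa D^2$. In this appendix, the positive constants $c,C$ depend only on $K$. Let $\nu(x)$ be minus the least eigenvalue of $\operatorname{Hess}V(x)$.

(1) **Reducing to $\nu$.** The curvature operator $\mathcal R=R(\cdot,\gamma_x')\gamma_x'$ is block diagonal, with one block for each point. Each point moves with speed at most $D$, so $\|\mathcal R\|\le K$.

The function $x'\mapsto F_{x'}(\mu(x))$ touches $V$ from above at $x$. Hessian comparison, in the sense of upper barriers, therefore gives $\operatorname{Hess}V\preceq(1+\sqrt K)I$.

Varying $x$ in a direction $z$ varies $\gamma_x$ by a Jacobi field $W$ with
$$W(1)=z,\qquad W'(1)=(\operatorname{Hess}V)z,\qquad W(0)=(Jz,\dots,Jz).$$
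The equation $W''=-\mathcal RW$ now gives $\|J\|\le C(1+\max(\nu,0))$. It suffices to bound the probability of $\mathcal B=\{x\in\Omega:\nu(x)\ge L\}$.

Choose $u_0=u_0(K)\in(0,1/2]$ with $9Ku_0^2\le1/2$, and let $u_1=u_0/(t(n+\Lambda D))$. We may assume $u_1L\ge3$, since the claim is otherwise trivial.

(2) **Following the least eigenvalue.** Fix $x\in\mathcal B$ and let $U(\tau)=\tau^{-1}\operatorname{Hess}V(\gamma_x(\tau))$. Differentiating $\|\nabla V\|^2=2V$ twice gives the Riccati equation $U'+U^2+\mathcal R=0$. So the locally Lipschitz function $m=-\lambda_{\min}(U)$ satisfies $|m'-m^2|\le K$ almost everywhere.

Put $\beta(u)=1/m(1-u)$. Then $0<\beta(0)\le1/L\le u_0$ and $|\beta'-1|\le K\beta^2$. By continuity, $\beta\le3u_0$ and $1/2\le\beta'\le3/2$ throughout $[0,u_0]$. Using $1/\beta\ge\beta'/\beta-K\beta$, we obtain
$$\beta(u)\ge\frac u2,\qquad\int_{1-u}^1m\,d\tau\ge\log\frac{uL}2-1\qquad(0<u\le u_0).\tag{4}$$

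(3) **Contracting the bad set.** The map $T_ux=\gamma_x(1-u)$ is injective on $\Omega$. It is the flow of $\nabla V$ for time $\log(1-u)$, so its Jacobian determinant is $\exp(-\int_{1-u}^1\operatorname{tr}U\,d\tau)$.

By step (1), $\operatorname{tr}U\le-m+Cnt$ for $\tau\ge1/2$. Also $\rho(T_ux)\ge e^{-ut\Lambda D}\rho(x)$. With (4), these give
$$\mathbb P(T_u\mathcal B)\ge c\,uL\,\mathbb P(\mathcal B)\qquad(0<u\le u_1).$$

(4) **The contracted sets are disjoint.** Suppose $T_ux=T_{u'}x'$, where $x,x'\in\mathcal B$ and $u'+3/L\le u\le u_1$. Then $x'=T_{u''}x$ with $u''=(u-u')/(1-u')\in[3/L,u]$. By (4), $\nu(x')\le2/u''<L$, a contradiction.

Summing over $u=3j/L\le u_1$, for $j=1,2,\dots$, gives $1\ge c(u_1L)^2\,\mathbb P(\mathcal B)$. This proves Theorem 4.1. ∎

## B. Derivation of the Spherical Formulas

(1) **Derivatives.** Along the geodesic $\exp_\mu(\sigma\xi)$, a single data point contributes $f(z(\sigma))$, where $f=\frac12\arccos^2$,
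$$z(\sigma)=\cos r\cos\sigma+q\sin r\sin\sigma,\qquad q=p/r.$$
Its first three derivatives at $0$ are
$$-p,\qquad r\cot r+(1-r\cot r)q^2,\qquad q(1-q^2)\big(r-3\cot r\,(1-r\cot r)\big).$$
This gives (1).

(2) **Part (i).** We have $\operatorname{tr}H=1+(n-1)a$. So $H\succeq0$ implies $a\ge-1$, and hence $w_ir_i\cot r_i\ge-2$. This bounds $r_i$ away from $\pi$.

Let $B_i$ be the differential of $\log_\mu$ at $x_i$. Its singular values are $1$ in the radial direction and $r_i/\sin r_i$ in the others. Implicit differentiation (Lou et al., 2020) gives $Jz=H^{-1}\sum_iw_iB_iz_i$. Thus
$$JJ^*=H^{-1}SH^{-1},\qquad S=\sum_iw_iB_iB_i^\top,\qquad I\preceq S\preceq CI.$$

(3) **Part (ii).** Let $v$ be unconstrained for the moment. The map $(\mu,v)\mapsto(\mu,x)$ has Jacobian determinant $\prod_i(\sin r_i/r_i)^{n-1}\asymp1$. In a local frame, the map $(\mu,x)\mapsto(\sum_iw_iv_i,x)$ has Jacobian determinant $|\det H|$ at critical points. Restricting to $v\in E$, we see that $(\mu,v)\mapsto x$ has Jacobian determinant $\asymp|\det H|$. The area formula and $\rho\asymp1$ give the claim.

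(4) **Part (iii).** Along the ray $\tau\mapsto\tau v$, direct differentiation gives
$$\tau H'=H-S,\qquad\tau a'=a-\sum_iw_i\frac{r_i^2}{\sin^2r_i}.$$
So $\tau\phi'\le\phi-1$ almost everywhere, and $\tau\phi'\ge-C$ while $\phi\ge0$. Both $a$ and $\operatorname{tr}H$ tend to $-\infty$ as $\max_ir_i\to\pi$. Finally, $0\le\phi\le1/2$ forces $1\le\max_ir_i\le r_*$. This proves Lemma 5.1. ∎

## C. A Cusp at a Global Minimizer

We prove Theorem 5.4(a).

(1) **A quartic minimum.** Fix $\mu_*\in\mathbb S^n$ and a unit tangent vector $\xi$ there. Since $t\ge n+1$, we can choose $v^*\in E$ with $v_t^*=0$ whose other vectors span the orthogonal complement of $\xi$ in the tangent space. Scale $v^*$ so that $a=0$, and let $x^*$ be the resulting batch. Since $x_t^*=\mu_*$, its points span the hyperplane $\xi^\perp\subset\mathbb R^{n+1}$.

By (2), $\mu_*$ is the unique mean of $x^*$. Use coordinates
$$y=\sigma\xi+y'+\sqrt{1-\sigma^2-|y'|^2}\,\mu_*,\qquad y'\perp\xi,\mu_*.$$
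Then (2) also gives $F_{x^*}(y)-F_{x^*}(\mu_*)\gtrsim|y'|^2+\sigma^4$.

For $x$ near $x^*$, all means lie near $\mu_*$, where $F_x$ is strongly convex in $y'$. Minimizing over $y'$ gives a smooth function $P(x,\sigma)$. The function $P(x^*,\cdot)$ is even, has second derivative $a=0$ at the origin, and grows at least quartically. Hence $\partial_\sigma^4P\asymp1$ near $(x^*,0)$.

(2) **Two coordinates on the space of batches.** Let $\sigma_0(x)$ be the zero of $\partial_\sigma^3P(x,\cdot)$ near $0$, and put
$$A(x)=\partial_\sigma P(x,\sigma_0(x)),\qquad B(x)=\partial_\sigma^2P(x,\sigma_0(x)).$$
Both vanish at $x^*$. Along the ray $\tau v^*$, reflection symmetry gives $\sigma_0=A=0$ and $B=a$, which has nonzero derivative in $\tau$. Moving $x_t$ in the direction $\xi$ changes $A$ at rate $-w_t$. So $dA$ and $dB$ are independent, and $(A,B)$ extends to a coordinate system near $x^*$.

(3) **The lower bound.** At a mean, put $\eta=\sigma-\sigma_0(x)$. Taylor's theorem gives
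$$0=A+B\eta+Q_1\eta^3,\qquad0\le\lambda\le\partial_\sigma^2P=B+Q_2\eta^2,\qquad Q_1,Q_2\asymp1.\tag{5}$$
Here $\lambda\le\partial_\sigma^2P$ because $\partial_\sigma^2P$ is the value of the Hessian on a vector of length at least one.

If $|A|\le s^{3/2}$ and $|B|\le s$, then (5) gives $|\eta|\lesssim\sqrt s$ and $\lambda\lesssim s$. These batches have probability $\gtrsim s^{5/2}$.

(4) **Jumps.** Consider a small coordinate box with $|A|\le A_0$ and $-B_0\le B\le-B_0/2$, where $B_0\ll A_0^{2/3}$. By (5), $|\eta|\gtrsim\sqrt{B_0}$ throughout the box, and $\eta$ has the sign of $-A$ when $|A|\ge A_0/2$. So on no segment in the $A$-direction does $\eta$ agree almost everywhere with a continuous function. Since $\eta=\langle\mu,\xi\rangle-\sigma_0$, we conclude that $\mu\notin W^{1,1}$. ∎

## D. Finite Variance for Large Batches

We prove $\mathcal I(s)\lesssim s^{2+\varepsilon}$ for $t\ge n+2$.

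Let $\mathcal N$ be the manifold of pairs $(x,y)$ in which $y$ is a critical point of $F_x$ and is not antipodal to any $x_i$. Let $\Sigma\subset\mathcal N$ be the set where $\lambda=0$ is a simple eigenvalue, with unit eigenvector $\pm\xi$. By Lemma 5.1(iii), $\Sigma$ is an analytic hypersurface transverse to the rays. We first show that $c=c(v,\xi)$ does not vanish on any nonempty open subset of $\Sigma$. Suppose that it does.

(1) **The critical points form curves.** This step follows the analysis of conjugate loci by Warner (1965). At a point of $\Sigma$, the differential of $(x,y)\mapsto x$ on $\mathcal N$ has kernel spanned by $(0,\xi)$. The derivative of $\lambda$ in this direction is $c=0$, so the kernel is tangent to $\Sigma$. By the constant rank theorem, an open piece $\Sigma_0\subset\Sigma$ fibers, with connected curves as fibers, over a submanifold $\mathcal Z\subset(\mathbb S^n)^t$ of codimension two.

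(2) **The curves are circles in logarithmic coordinates.** Since $\partial_yF=0$ on $\mathcal N$, the function $F_x(y)$ is constant on the fibers. It descends to a function on $\mathcal Z$ whose differential is the restriction of $\partial_xF$.

Fix $x\in\mathcal Z$ and let $y$ run over its fiber. The vectors $-\nabla_xF=(\log_{x_i}y)_i$ all have the same projection onto $T_x\mathcal Z$ and the same squared norm $2F_x(y)$. They therefore trace an arc of a circle:
$$\log_{x_i}y=\ell_i(\vartheta)=\ell_{i0}+\ell_{i1}\cos\vartheta+\ell_{i2}\sin\vartheta.$$
Thus $r_i^2=q_i(\vartheta)$ is a real trigonometric polynomial, and $\sum_iw_iq_i$ is constant.

(3) **Each $r_i$ is constant on the curve.** For every $i$,
$$y(\vartheta)=\cos\sqrt{q_i}\;x_i+\frac{\sin\sqrt{q_i}}{\sqrt{q_i}}\,\ell_i.$$
The right sides are entire functions of $\vartheta$, so they agree on all of $\mathbb C$. Their inner product with $x_j$ is $\cos\sqrt{q_j}$. Using $\sinh|\operatorname{Im}z|\le|\cos z|$ and $|\cos z|,|\sin z/z|\le e^{|\operatorname{Im}z|}$, we obtain
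$$|\operatorname{Im}\sqrt{q_j}|\le|\operatorname{Im}\sqrt{q_i}|+|\operatorname{Im}\vartheta|+C\qquad\text{for all }i,j.$$

Suppose that the largest degree $d$ among the $q_j$ is positive, and let $\alpha_j$ be the coefficient of $e^{-\mathrm id\vartheta}$ in $q_j$. Put $\vartheta=b+\mathrm iT$, divide by $e^{dT/2}$, and let $T\to\infty$. We find that $|\operatorname{Im}(\sqrt{\alpha_j}\,e^{-\mathrm idb/2})|$ is independent of $j$ for every real $b$. Hence all the $\alpha_j$ are equal. But $\sum_jw_j\alpha_j=0$, so they all vanish, contradicting the choice of $d$.

(4) **The contradiction.** The fibers have tangent $\xi$, so step (3) gives $\langle v_i,\xi\rangle=0$ for all $i$, everywhere on $\Sigma_0$. However, the tuples in $E$ that fail to span $\mathbb R^n$ have codimension $t-n\ge2$. They cannot contain a hypersurface. By analyticity of $c^2$, we conclude that $c\ne0$ almost everywhere on $\Sigma$.

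(5) **The power saving.** Each ray contributes $O(s^2)$ to $\mathcal I(s)$, uniformly. Consider the point of the ray where $\lambda=0$. For almost every ray, one of two cases holds there:

- The kernel of $H$ has dimension at least two, and the ray contributes $O(s^3)$.
- The kernel is a line and $c\ne0$, so the ray misses $\mathcal S_s$ for small $s$.

Dominated convergence gives $\mathcal I(s)=o(s^2)$.

Finally, $\mathcal I(s)$ is the volume of $\{(v,z):v\in\mathcal S_s,\ 0\le z\le\det H\}$. Since $r_i\le r_*$, these sets form a globally subanalytic family. By Comte et al. (2000), the volume in such a family is a polynomial in globally subanalytic functions of $s$ and their logarithms. Taking Puiseux expansions, either $\mathcal I$ vanishes near $0$ or $\mathcal I(s)\sim Cs^\beta|\log s|^j$ with $C>0$ and an integer $j\ge0$. Since $\mathcal I(s)=o(s^2)$, we have $\beta>2$. ∎

## E. The Exponent 5/2

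We prove $\mathcal I(s)\lesssim s^{5/2}$ for $t\ge\max(n+2,245)$.

### E.1. An Oscillatory Integral for One Point

Write a single vector of length $r<\pi$ as $(p,u)\in\mathbb R\times\mathbb R^{n-1}$, and put $g=h(r)p$. Since $\partial g/\partial p\ge1/3$, the pair $(g,u)$ is an analytic coordinate system, and $dp\,du\le3\,dg\,du$. In these coordinates, $r$ is determined by
$$r^2-g^2/h(r)^2=|u|^2,\tag{6}$$
and it increases with $|u|$. Fix $r_\circ\in(r_*,\pi)$ and define
$$R=(R_1,R_2,R_3)=\Big(\frac1h,\ r\cot r,\ \frac k{h^3}\Big),\qquad\chi_g(\zeta,\omega)=\int_{r\le r_\circ}e^{\mathrm i(\zeta\cdot u+\omega\cdot R(r))}\,du.$$

**Lemma E.1.** *$|\chi_g(\zeta,\omega)|\lesssim(1+|\omega|)^{-1/80}$, uniformly in $g$ and $\zeta$.*

*Proof.* (1) **The functions $R_j$.** Let $\delta=\sin r-r\cos r$. Then
$$R_1=\frac{r^2\sin r}\delta,\qquad R_3=\frac{r^3\sin r\,(r\sin^2r-3\delta\cos r)}{\delta^3}.$$
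Only $R_2$ has a pole at $\pi$. At the first positive zero of $\delta$, $R_1$ has a simple pole and $R_3$ has a triple pole. So $1,R_1,R_2,R_3$ are linearly independent on every interval.

Let $\mathcal E_d=\operatorname{span}\{r^le^{2\mathrm ijr}:0\le l\le2d,\ |j|\le d\}$. This is the solution space of a linear differential equation of order $(2d+1)^2$ with constant coefficients. So its nonzero members vanish to order less than $(2d+1)^2$ at every point. With $W=\delta^3\sin r$, the four functions $W,WR_1,WR_2,WR_3$ lie in $\mathcal E_2$.

(2) **A nonvanishing derivative.** Write $u=(z,u')$ with $z\in\mathbb R$, and fix $g$, $u'$ and $\omega\ne0$. Then $\omega\cdot R$ is an even analytic function of $z$, and it is nonconstant by step (1). We claim that at every $z_0$, one of its derivatives of orders $2,\dots,80$ is nonzero.

Otherwise, $\omega\cdot R-b-b'z$ vanishes to order at least $81$ at $z_0$, for some constants $b,b'$. Put $\Psi=W(\omega\cdot R-b)\in\mathcal E_2$.

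If $z_0=0$, evenness gives $b'=0$. By (6), $r(z)-r(0)\gtrsim z^2$, so $\Psi$ vanishes to order more than $40$ at $r(0)$. Hence $\Psi=0$ and $\omega\cdot R$ is constant, a contradiction.

If $z_0\ne0$, then $r$ is a local coordinate, and $z^2=r^2-g^2R_1^2-|u'|^2$. So $\Psi^2-b'^2W^2z^2$ lies in $\mathcal E_4$ and vanishes to order at least $81$. It is therefore zero, and $\omega\cdot R$ is affine in $z$. Being even, it is constant, again a contradiction.

(3) **Decay.** By compactness, $\max_{2\le j\le80}|\partial_z^j(\omega\cdot R)|\gtrsim|\omega|$ on $\{r\le r_\circ\}$. Split the $z$-interval into boundedly many pieces, on each of which one fixed derivative is this large. Van der Corput's lemma states that $|\varphi^{(j)}|\ge T$ on an interval, with $j\ge2$, implies $|\int e^{\mathrm i\varphi}|\le C_jT^{-1/j}$ (Stein, 1993, Chapter VIII). Apply it on each piece and integrate over $u'$. ∎

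### E.2. A Density Bound for the Batch

Let $e_1$ be the first basis vector, so that $v_i=(p_i,u_i)$. Define $H$ and $c$ by (1) also when $v\notin E$.

**Lemma E.2.** *The map*
$$v\mapsto\Big(\sum_iw_iv_i,\ He_1,\ c(v,e_1)\Big)\in\mathbb R^{2n+1}$$
*pushes Lebesgue measure on $\{v\in(\mathbb R^n)^t:r_i\le r_\circ\text{ for all }i\}$ forward to a measure with bounded density.*

*Proof.* (1) **Conditioning on $g$.** We have $kp(r^2-p^2)=p-3gR_2-g^3R_3$. So, after an invertible linear change in the target, the map is
$$\sum_iw_i\big(u_i,\ \ g_iu_i,\ \ g_iR_1,\ \ R_2+g_i^2R_1,\ \ -3g_iR_2-g_i^3R_3\big),$$
where the $i$-th term has $R$ evaluated at $r_i$.

Fix distinct nonzero $g_1,\dots,g_t$, and push forward $du_1\cdots du_t$. At the frequency $(\alpha,\beta,\theta_1,\theta_2,\theta_3)$, the Fourier transform of the resulting measure is
$$\prod_i\chi_{g_i}\big(w_i(\alpha+g_i\beta),\,w_i\omega_i\big),\qquad\omega_i=\big(g_i\theta_1+g_i^2\theta_2,\ \ \theta_2-3g_i\theta_3,\ \ -g_i^3\theta_3\big).$$
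Let $N(g)$ be its $L^1$ norm. By Fourier inversion, it suffices to show that $N(g)$ is integrable over bounded sets of $g$.

(2) **An inequality for pairs.** Let $\Gamma(g)=\prod_{i<j}|g_i-g_j|^{2/(t(t-1))}$. For nonnegative functions $\varphi_i$ on $\mathbb R^d$,
$$\iint\prod_i\varphi_i(\alpha+g_i\beta)\,d\alpha\,d\beta\le\Gamma(g)^{-d}\prod_i\|\varphi_i\|_{t/2}.\tag{7}$$
To see this, write $\prod_i\varphi_i=\prod_{i<j}(\varphi_i\varphi_j)^{1/(t-1)}$ and apply Hölder's inequality with $\binom t2$ equal exponents. In each factor, change variables to $(\alpha+g_i\beta,\alpha+g_j\beta)$.

(3) **Integrating over frequencies.** Plancherel's theorem bounds $\|\chi_g(\cdot,\omega)\|_2$ uniformly. Interpolating with Lemma E.1 gives
$$\|\chi_g(\cdot,\omega)\|_{t/2}\lesssim(1+|\omega|)^{-b},\qquad b=\frac{t-4}{80t}.$$
Since $t\ge245$, we have $tb>3$. By (7) with $d=n-1$,
$$N(g)\lesssim\Gamma(g)^{-(n-1)}\int_{\mathbb R^3}\prod_i(1+|g_i\theta_1+g_i^2\theta_2|)^{-b/3}\,(1+|\theta_2-3g_i\theta_3|)^{-2b/3}\,d\theta.$$
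Integrate in $\theta_1$ using Hölder's inequality with $t$ equal exponents. Then integrate in $(\theta_2,\theta_3)$ using (7) with $d=1$. All the norms that arise are finite because $tb/3>1$. We obtain
$$N(g)\lesssim\Gamma(g)^{-n}\prod_i|g_i|^{-1/t}.$$

(4) **Integrating over $g$.** Replacing each $g_i$ by $|g_i|$ can only increase the right side. After scaling, it therefore suffices to integrate over $[0,1]^t$. Selberg's integral
$$\int_{[0,1]^t}\prod_ig_i^{\sigma-1}\prod_{i<j}|g_i-g_j|^{2\gamma}\,dg$$
is finite when $\sigma>0$ and $\gamma>-\min\{1/t,\ \sigma/(t-1)\}$ (Forrester & Warnaar, 2008). Here $\sigma=1-1/t$ and $\gamma=-n/(t(t-1))$, so the condition is exactly $t>n+1$. ∎

### E.3. Completion of the Proof

Take $v\in\mathcal S_s$, with its eigenvector $\xi$. Let $v'=v+(y,\dots,y)$ with $|y|\le s$, and let $\xi'$ be a unit vector within distance $s$ of $\xi$. The functions in (1) are Lipschitz on $\{r_i\le r_\circ\}$, so
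$$\Big|\sum_iw_iv_i'\Big|\le s,\qquad|H(v')\xi'|\lesssim s,\qquad|c(v',\xi')|\lesssim\sqrt s.$$
The pairs $(v',\xi')$ obtained in this way have measure $\gtrsim s^n\,s^{n-1}\operatorname{vol}_E(\mathcal S_s)$.

For each fixed $\xi'$, Lemma E.2 and rotation invariance bound the measure of the $v'$ satisfying these three inequalities by $O(s^{2n}\sqrt s)$. Hence $\operatorname{vol}_E(\mathcal S_s)\lesssim s^{3/2}$. Since $\det H\le s$ on $\mathcal S_s$, we get $\mathcal I(s)\lesssim s^{5/2}$. By (3), this completes the proof of Theorem 5.4. ∎
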